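# How Much Normalization Does Variance Reduction Need under Generalized Smoothness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization and clipping are the usual responses to $(L_0,L_1)$-smoothness, and for SGD normalization gives the optimal sample complexity. We show that neither is enough for the variance-reduced method STORM. With noise level $\sigma_0$ and initial gap $\Delta$, the best complexity of STORM over all such step rules, momentum parameters and batch sizes is
$$\Theta\big(\Delta L_0\sigma_0\epsilon^{-3}+\Delta L_1\sigma_0^{4/3}\epsilon^{-7/3}\big).$$
Normalized STORM attains it with one sample per step after initialization. More generally, we determine the complexity for every curvature growth up to linear and every normalization order $p\in[1,2]$. If the curvature grows like $\|\nabla F\|^\alpha$, the extra cost disappears exactly when $p\ge2\alpha$, twice the order that gradient descent needs. The lower bound uses a landscape on which the estimation error acquired in a steep descent lifts the iterate by more than it descended.

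## 1 Introduction

We study the non-convex problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x,\Xi)],\tag{1}$$
and count the samples of $\Xi$ needed to reach an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$.

For smooth objectives and bounded variance, SGD needs $O(\epsilon^{-4})$ samples. If the sample gradients are Lipschitz in mean square, the estimators SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) lower the exponent to $3$, which is optimal (Arjevani et al., 2023).

The $(L_0,L_1)$-smoothness condition of Zhang et al. (2020) allows the curvature to be as large as $L_0+L_1\|\nabla F\|$. Under a stochastic version of it, Liu, Jagabathula and Zhou (2023) proved an $O(\epsilon^{-3})$ bound for STORM with normalized steps. With batch size $K$ and variance $\sigma_0^2$, the part of their Corollary 3.4 that involves $L_1$ is
$$\frac{\Delta L_1}{\epsilon}\Big(K+\frac{\sigma_0^2}{\sqrt K\,\epsilon^2}\Big).\tag{2}$$

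Expression (2) has two curious features. First, it suggests that large batches save samples, although the method is designed for constant ones. Second, its minimum over $K$ has order $\Delta L_1\sigma_0^{4/3}\epsilon^{-7/3}$. One would expect $\Delta L_1\sigma_0\epsilon^{-2}$, which comes from putting $L_0+L_1\epsilon$ into the classical bound. Is either feature real?

We show that the gain from batching is not real, but the exponent $7/3$ is. No form of clipping or ordinary normalization improves it. To do better, the steps must become shorter as the gradient estimate grows, and we determine how much shorter.

### 1.1 Our Contributions

Let the curvature be at most $\ell(\|\nabla F\|)$ and the noise at most $\sigma_0+\sigma_1\|\nabla F\|$. For $p\in[1,2]$, define
$$S=\max\Big\{1,\frac{\sigma_0}{\epsilon}+\sigma_1\Big\},\qquad \bar L_p=\max_{1\le r\le S^{2/(4-p)}}\frac{\ell(r\epsilon)}{r^{p/2}}.\tag{3}$$

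We prove that STORM needs $\Omega(\Delta\bar L_pS\epsilon^{-2})$ samples if its step size decreases in the norm of the gradient estimate $m_t$ no faster than $\|m_t\|^{-p}$. The bound holds for every tuning, even with almost surely smooth samples and almost surely affine noise.

We prove a matching upper bound under assumptions in expectation. It covers Normalized STORM ($p=1$) for all $\sigma_0,\sigma_1$, and every $p\in[1,2]$ when $\sigma_1=0$. For Normalized STORM, it removes the requirement $K\ge64\sigma_1^2$ of Liu et al. (2023) and lowers the power of $\sigma_1$.

### 1.2 Related Work

**Generalized smoothness:** Li et al. (2023) studied general growth functions $\ell$. For growth $\|\nabla F\|^\alpha$, Chen et al. (2023) showed that deterministic gradient descent converges when the gradient is divided by $\|\nabla F\|^p$ with $p\in[\alpha,1]$, and can diverge when $p<\alpha$. Without variance reduction, Liang and Luo (2026) proved that minibatch normalized SGD is optimal jointly in $L_0$, $L_1$ and $\epsilon$.

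**Variance reduction:** Chen et al. (2023) obtained $O(\epsilon^{-3})$ for normalized SPIDER, and Upadhyay et al. (2026) analyzed Normalized STORM under distance-dependent noise. Reisizadeh et al. (2023) ran SPIDER with a step size containing the inverse square of the estimate's norm. The idea of normalizing twice is theirs. They need it for their variance bound, but to our knowledge no lower bound has shown it to be necessary for any estimator.

**Lower bounds for specific methods:** Faw et al. (2023), Hübler et al. (2024) and Crawshaw and Liu (2025) gave such bounds under generalized smoothness for methods without variance reduction. We borrow from Drori and Shamir (2020) the device of placing each noise vector in an unused coordinate.

## 2 Preliminaries

**Notations:** $[T]=\{1,\dots,T\}$. We write $\|\cdot\|$ for the Euclidean and operator norms. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

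### 2.1 Generalized Smoothness

**Definition 2.1.** A *growth function* is a nondecreasing $\ell:(0,\infty)\to(0,\infty)$ such that $\ell(u)/u$ is nonincreasing. A number $u>0$ *covers* the pair $(x,y)$ if $\|\nabla F(x)\|\le u$ and $\|x-y\|\le u/\ell(u)$.

The main examples are $\ell(u)=L_0+L_1u^\alpha$ with $\alpha\in[0,1]$. Either coefficient may be zero.

### 2.2 Problem Setup

Fix a growth function $\ell$, a gap $\Delta>0$ and noise levels $\sigma_0,\sigma_1\ge0$.

**1. Bounded gap:** $F(x_1)-\inf F\le\Delta$.

**2. Unbiased gradients:** $\mathbb E\nabla f(x,\Xi)=\nabla F(x)$.

**3A. Almost sure smoothness:** $\|\nabla f(x,\Xi)-\nabla f(y,\Xi)\|\le\ell(u)\|x-y\|$ almost surely, whenever $u$ covers $(x,y)$.

**3B. Expected smoothness:** The bound in 3A holds for the root mean square of its left side.

**4A. Almost sure affine noise:** $\|\nabla f(x,\Xi)-\nabla F(x)\|\le\sigma_0+\sigma_1\|\nabla F(x)\|$ almost surely.

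**4B. Expected affine noise:** The bound in 4A holds for the root mean square of its left side, which we denote by $\nu(x)$.

Liu et al. (2023) instead bound the gradient difference by $(L_0+L_1\|\nabla F(x)\|)\|x-y\|$ for $\|x-y\|\le1/L_1$. The next lemma, proved in Appendix A, shows that all our results apply to their class.

**Lemma 2.2.** *(i) Their condition implies ours with $\ell(u)=L_0+L_1u$, and follows from ours with $\ell(u)=(L_0+L_1u)/2$.*

*(ii) Suppose $\Xi$ takes finitely many values, $\nabla F$ never vanishes, and $\|\nabla^2f(x,\Xi)\|\le\ell(\|\nabla F(x)\|)/2$ everywhere. Then 3A holds.*

## 3 Algorithm and Results

### 3.1 STORM with a General Step Rule

> **Algorithm 1**
>
> **Input:** $x_1$, batch sizes $B$ and $k\le K$, momentum $\beta\in[0,1)$, step rule $\gamma:(0,\infty)\to(0,\infty)$, horizon $T$.
>
> Let $m_1$ be the average of $B$ sample gradients at $x_1$.
>
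> **for** $t=2,\dots,T$ **do**
>
> 1. Set $x_t=x_{t-1}-\gamma(\|m_{t-1}\|)m_{t-1}$, with no move if $m_{t-1}=0$.
> 2. Draw $K$ fresh samples. Let $\nabla f(\cdot,K_t)$ average all their gradients and $\nabla f(\cdot,k_t)$ the first $k$.
> 3. Set $m_t=\beta m_{t-1}+(1-\beta)\nabla f(x_t,K_t)+\beta\big(\nabla f(x_t,k_t)-\nabla f(x_{t-1},k_t)\big)$.

The algorithm uses $N=B+K(T-1)$ samples. The method of Liu et al. (2023) is the case $\gamma(u)=\eta/u$ and $B=K$. We also allow a larger $B$. The initial batch is a running average at one point, so it can be streamed.

A step rule has **order $p$** if $\gamma(u)$ is nonincreasing and $u^p\gamma(u)$ is nondecreasing. Order one means that a larger estimate never gives a shorter step. It includes constant step sizes, clipping, normalization, and the rules $\eta/(c+u)$ and $\eta u^{-q}$ with $q\in[0,1]$. The rule of Reisizadeh et al. (2023) has order two.

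### 3.2 Convergence Guarantee and Lower Bound

**Theorem 3.1.** *Suppose Assumptions 1, 2, 3B and 4B hold. Let $\epsilon>0$ and $p\in[1,2]$, and assume $p=1$ or $\sigma_1=0$. Take $K=k=1$ and the order-$p$ rule*
$$\gamma(u)=\eta\min\{u^{-1},\epsilon^{p-1}u^{-p}\}.$$
*With the parameters in Appendix B.1, Algorithm 1 uses*
$$O\big(S^2+\Delta\bar L_pS\epsilon^{-2}\big)$$
*samples, and a uniformly random iterate is $\epsilon$-stationary with probability at least $3/4$. If $p=1$, then also $\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|\le\epsilon/4$.*

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $p\in[1,2]$ and suppose*
$$\Delta\ell(\epsilon)\ge CS\epsilon^2.\tag{4}$$
*For every step rule of order $p$ and all $\beta,B,K,k,T$ with $N\le\Delta\bar L_pS/(C\epsilon^2)$, there is an instance satisfying Assumptions 1, 2, 3A and 4A on which*
$$\Pr\Big[\min_{t\in[T]}\|\nabla F(x_t)\|>\epsilon\Big]\ge0.9.$$

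Condition (4) says that the classical cost $\Delta\ell(\epsilon)S\epsilon^{-2}$ dominates the cost $S^2$ of estimating one gradient. Under it, the two theorems match. Evaluating (3) gives the following.

**Corollary 3.3.** *Let $\ell(u)=L_0+L_1u^\alpha$. Assume (4), and assume $p=1$ or $\sigma_1=0$. The best worst-case sample complexity of Algorithm 1 over rules of order $p$ is*
$$\Theta\left(\frac{\Delta S}{\epsilon^2}\Big(L_0+L_1\epsilon^\alpha S^{\max\{2\alpha-p,0\}/(4-p)}\Big)\right).$$

Thus ordinary normalization has no extra cost up to square-root growth, while linear growth needs order two. For $\alpha=1$, $\sigma_1=0$ and $\sigma_0\ge\epsilon$, the terms are:

| Step rule | $L_0$ term | $L_1$ term |
|---|---|---|
| order $1$ | $\Delta L_0\sigma_0\epsilon^{-3}$ | $\Delta L_1\sigma_0^{4/3}\epsilon^{-7/3}$ |
| order $p$ | same | $\Delta L_1\epsilon^{-1}(\sigma_0/\epsilon)^{(6-2p)/(4-p)}$ |
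| order $2$ | same | $\Delta L_1\sigma_0\epsilon^{-2}$ |

Orders one and two separate when $L_1\sigma_0^{1/3}\epsilon^{2/3}\gg L_0$ and $\sigma_0\gg\epsilon$, by a factor of up to $(\sigma_0/\epsilon)^{1/3}$. For fixed $L_0>0$ and $\epsilon\to0$, the $L_0$ term dominates in both. If $L_1\epsilon\le L_0$, the last row matches the lower bound of Arjevani et al. (2023) for all algorithms.

For $p=1$, Liu et al. (2023) reach the same $L_1$ term through (2) only with $K\asymp S^{4/3}$. That choice enlarges their $L_0$ term by $S^{1/3}$. When $\sigma_0=0$ and $\sigma_1\ge1$, their bound contains $\sigma_1^2(\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1})$, whereas the tight bound under (4) is $\sigma_1\Delta L_0\epsilon^{-2}+\sigma_1^{4/3}\Delta L_1\epsilon^{-1}$.

## 4 Theoretical Analysis

This section explains the arguments and states the main lemmas, which are proved in Appendix C. Write $e_t=m_t-\nabla F(x_t)$ and $L=\bar L_p$. Note that $L\ge\ell(\epsilon)$.

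### 4.1 Towards the Upper Bound

Dividing $f$ by $\epsilon$, we may assume $\epsilon=1$. Let $n=\lceil10^8S^2\rceil$, $B=n$, $\beta=1-1/n$ and $\eta=S/(nL)$. Define
$$\mu_t=\max\{1,\|m_t\|\},\qquad h_t=\max\{1,\|\nabla F(x_t)\|\},\qquad \nu_t=\nu(x_t),$$
$$s_t=\eta\mu_t^{1-p},\qquad b_t=s_t\ell(h_t),\qquad c_t=\mu_t^{2-p}+\|e_t\|.$$
Here $s_t$ is the step length when $m_t\ne0$, and $b_t$ bounds the noise in a gradient difference.

The error depends on $\sum b_t^2$, while descent controls only $\sum c_t$. Bounding a Euclidean norm by a sum, as in Liu et al. (2023), is sharp only for isolated spikes. Smoothness rules these out, because both the gradient norm and the noise level change slowly. We therefore work with windows as long as the estimator's memory.

**Lemma 4.1.** *In the setting of Theorem 3.1, let $I$ consist of $n$ consecutive times. Put $\bar c=\frac1n\sum_Ic_t$ and $\hat e=\max_I\|e_t\|$. On every trajectory,*
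$$\Big(\sum_Ib_t^2\Big)^{1/2}\le\frac S{\sqrt n}(2\bar c+\hat e),\qquad \max_I\nu_t\le S(3\bar c+\hat e).$$

**Lemma 4.2.** *In the same setting, if $n$ divides $T$, then $\sum_{t\le T}\mathbb E\|e_t\|\le0.019\sum_{t\le T}\mathbb Ec_t$.*

### 4.2 Towards the Lower Bound

We first describe the idea informally. To average the noise down to $\epsilon$, the estimator must remember about $S^2$ samples. Suppose these are spread over a path of length $D$. An error somewhat larger than $\epsilon$ can then push the iterate uphill by about $\epsilon D$ before it is forgotten.

This height pays for a cliff of slope $r\epsilon$ and length $D/r$. A rule of order $p$ crosses the cliff with at most about $S^2r^{p-2}$ samples, while the noise changes by $\ell(r\epsilon)D/r$. The crossing creates a new error of size $\ell(r\epsilon)r^{-p/2}D/S$. If $D\gg\epsilon S/L$, this exceeds $\epsilon$ and the process repeats.

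It is convenient to build landscapes that may have critical points or be unbounded below away from the trajectory. The next lemma repairs both defects without changing the trajectory, even when $L_0=0$ or $\sigma_0=0$.

**Lemma 4.3.** *There is an absolute $\kappa>0$ such that the following holds. Let $\tau>0$, and let $U$ and $\Phi(\cdot,\Xi)$ be $C^2$, with $\Xi$ finitely valued, $U(x_1)=0$ and $\mathbb E\Phi=0$. Put $h=\max\{\tau,\|\nabla U\|\}$. Suppose that everywhere:*

*(a) $\|\nabla^2U\|\le\kappa\ell(h)$ and $2h^2\le\kappa\Delta\ell(h)$;*

*(b) $\|\nabla^2\Phi\|\le\kappa\ell(h)$ and $\|\nabla\Phi\|+\tau|\Phi|/\Delta\le\kappa\min\{\sigma_0+\sigma_1\tau,\ \Delta\ell(\tau)/\tau\}$;*

*(c) $\Phi=0$ wherever $U<-\Delta/4$.*

*Then there is an instance $f$ with one more coordinate, started at $(x_1,0)$ and satisfying Assumptions 1, 2, 3A and 4A, such that*
$$\nabla f((x,0),\Xi)=(\nabla U(x)+\nabla\Phi(x,\Xi),\,0)$$
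*whenever $\|\nabla U(x)\|\ge\tau$ and $U(x)\ge-\Delta/4$.*

Call $(U,\Phi,\tau)$ a **trap** if it meets these hypotheses and, with probability at least $0.9$, all $T$ iterates on $U+\Phi$ satisfy
$$\|\nabla U(x_t)\|\ge\tau,\qquad \|\nabla U(x_t)\|>\epsilon,\qquad U(x_t)\ge-\Delta/4.$$
By induction on $t$, the iterates on $f$ are then $(x_t,0)$. So any trap proves Theorem 3.2.

Choose absolute constants $C_1,\dots,C_5$ in this order, each sufficiently large in terms of $\kappa$ and its predecessors, and set $C=C_5$. We write $O_i(\cdot)$ when the hidden constant depends only on $C_1,\dots,C_i$. Let $r$ attain the maximum in (3), and put
$$R=\frac\Delta\epsilon,\quad D=\frac{\epsilon S}L,\quad E=C_1\epsilon,\quad G=C_1rE,\quad w=\frac{C_2D}r,\quad a=1-\beta.$$
The hypotheses of Theorem 3.2 give
$$R\ge C_5D,\qquad N\le\frac{S^2R}{C_5D}.\tag{5}$$

Write $\eta(u)=u\gamma(u)$ for the step length. Two noiseless examples reduce the theorem to the case
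$$\eta(u)\le\frac w{100}\ \text{ for all }u\in[2\epsilon,2G],\qquad K\le\frac{\eta(2\epsilon)S^2}{C_4D}.\tag{6}$$
We then split according to the memory length $\Lambda=\eta(E)/a$.

**Lemma 4.4.** *Under the hypotheses of Theorem 3.2 and (6), a trap exists if $\Lambda\le C_3D$.*

**Lemma 4.5.** *Under the same conditions, a trap exists if $\Lambda>C_3D$.*

In Lemma 4.4, additive noise either keeps the iterate away from the tip of a cone or makes its approach too slow. Lemma 4.5 is the repeating construction described above.

## 5 Conclusion

We determined how the complexity of STORM depends on the growth of the curvature and the order of normalization. The exponent $7/3$ implicit in the bound of Liu et al. (2023) is unavoidable for clipped and normalized steps. Removing the whole loss under $(L_0,L_1)$-smoothness requires order two.

Our lower bound concerns the iterates of Algorithm 1, with constant momentum and a time-independent step rule. It does not cover time-varying schedules or estimators with restarts, such as SPIDER. We also leave open the upper bound when both $p>1$ and $\sigma_1>0$.

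# Supplementary Materials

## A Missing Proofs in Section 2

**Proof of Lemma 2.2.** (i) The first implication follows from $u/(L_0+L_1u)\le1/L_1$. For the second, take $u=\|\nabla F(x)\|+L_0/L_1$. Then $u/\ell(u)\ge1/L_1$ and $\ell(u)\le L_0+L_1\|\nabla F(x)\|$. The cases $u=0$ and $L_1=0$ follow by letting $u\to0$ and $u\to\infty$.

(ii) Let $u$ cover $(x,y)$ and move along the segment from $x$. While $\|\nabla F\|\le2u$, the Hessians of $f$ and $F$ have norm at most $\ell(2u)/2\le\ell(u)$. The segment has length at most $u/\ell(u)$, so $\|\nabla F\|\le2u$ throughout. Integrating the Hessian of $f$ gives 3A. ∎

## B Parameters and Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

The parameters are
$$n=\lceil10^8S^2\rceil,\quad B=n,\quad\beta=1-\frac1n,\quad\eta=\frac{\epsilon S}{nL},\quad T=n\Big\lceil\frac{5\Delta}{n\eta\epsilon}\Big\rceil.$$
They give the stated sample count. Set $\epsilon=1$. Since $h_t\le\mu_t+\|e_t\|$ and $\mu_t\ge1$,
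$$s_th_t\le\eta c_t,\qquad h_t^{2-p}\le c_t.\tag{7}$$
Also $s_t\le\eta\le1/\ell(1)\le h_t/\ell(h_t)$, so $h_t$ covers $(x_t,x_{t+1})$. Integrating 3B along the step gives
$$F(x_{t+1})-F(x_t)\le-s_t\|m_t\|+s_t\|e_t\|+s_tb_t/2.$$
By (7), $b_t\le\ell(1)s_th_t\le(S/n)c_t\le10^{-8}c_t$.

Put $d_t=\mu_t^{1-p}\|m_t\|+\|e_t\|$, so that $c_t\le d_t+1$. Summing and applying Lemma 4.2,
$$\sum_t\mathbb Ed_t\le\frac\Delta\eta+2\sum_t\mathbb E\|e_t\|+10^{-8}\sum_t\mathbb Ec_t\le\frac T5+0.04\Big(T+\sum_t\mathbb Ed_t\Big).$$
Hence $\frac1T\sum_t\mathbb Ed_t\le1/4$. If $d_t<1$, then $\|m_t\|<1$, and so $\|\nabla F(x_t)\|\le d_t<1$. Markov's inequality proves the first claim. For $p=1$, we always have $\|\nabla F(x_t)\|\le d_t$, which proves the second. ∎

### B.2 Proof of Theorem 3.2

Since $L=\ell(r\epsilon)r^{-p/2}$ and $r^{2-p/2}\le S$,
$$w\,\ell(r\epsilon)=C_2\epsilon Sr^{p/2-1}\ge C_2r\epsilon.\tag{8}$$
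For $0<h\le C_1G=C_1^3r\epsilon$, it follows that $h/\ell(h)\le C_1^3w/C_2$ and $h^2/\ell(h)=O_2(\epsilon D)$. By (5) and the choice of $C_2$ and $C_5$,
$$\text{condition (a) holds if }h\le C_1G\text{ and }\|\nabla^2U\|=O_1(h/w).\tag{9}$$

Suppose first that $\eta(u)>w/100$ for some $u\in[2\epsilon,2G]$. On $\mathbb R$, take $U(x)=-ub\sin(x/b)$ with $b=\eta(u)/\pi$, and set $x_1=0$, $\Phi=0$, $\tau=u$. Then $h=u$ and $|U''|=O(u/w)$, so (9) applies. The iterates alternate between $0$ and $\pi b$, where $U=0$ and $|U'|=u$. This is a trap.

Suppose next that $K>\eta(2\epsilon)S^2/(C_4D)$. Take $U(x)=-2\epsilon x$, $x_1=0$, $\Phi=0$ and $\tau=\epsilon$. By (5), the distance travelled is at most $C_4DN/S^2\le R/8$. Thus $U(x_t)\ge-\Delta/4$, and this is a trap.

Otherwise (6) holds, and Lemma 4.4 or Lemma 4.5 supplies a trap. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

Recall that $h_t$ covers $(x_t,x_{t+1})$. Assumption 3B and the triangle inequality in $L^2$ give
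$$|h_{t+1}-h_t|\le b_t\le h_t,\qquad|\nu_{t+1}-\nu_t|\le b_t.\tag{10}$$

Let $\Gamma=S^{2/(4-p)}$. If $h_t\ge\Gamma$, then
$$\ell(h_t)/h_t\le\ell(\Gamma)/\Gamma\le L\Gamma^{p/2-1}=L\Gamma/S,$$
so $b_t\le\Gamma c_t/n$ by (7). If $h_t<\Gamma$, then $h_{t+1}\le2\Gamma$. In either case, $\max\{h_t,2\Gamma\}$ changes by at most $\Gamma c_t/n$ in step $t$. Therefore
$$\max_Ih_t/\Gamma\le2+\bar c+\min_Ih_t.$$
Using $0\le2-p\le1$, (7) and $\bar c\ge1$, we obtain
$$\max\{1,h_t/\Gamma\}^{2-p}\le2+2\bar c\le4\bar c\qquad(t\in I).$$

By (3) and the monotonicity of $\ell(v)/v$, every $v\ge1$ satisfies
$$\ell(v)^2\le L^2v^p\max\{1,v/\Gamma\}^{2-p}.$$
For $v_t=\min\{h_t,\mu_t\}$, this gives $s_t^2\ell(v_t)^2\le4(S/n)^2c_t\bar c$. Moreover,
$$\ell(h_t)\le\ell(v_t)+\ell(1)(h_t-v_t)\le\ell(v_t)+L\|e_t\|.$$
Hence $b_t\le(S/n)(2\sqrt{c_t\bar c}+\hat e)$, which proves the first claim.

If $\sigma_1=0$, then $\nu_t\le S$. If $p=1$, then $\min_I\nu_t\le S\min_Ih_t\le S\bar c$ by (7). The second claim now follows from (10) and $\sum_Ib_t\le S(2\bar c+\hat e)$. ∎

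### C.2 Proof of Lemma 4.2

Let $M$ be a square-integrable vector martingale starting at zero, and let $V$ be the sum of the conditional second moments of its increments. The inequality of Lenglart (1977) states that
$$\Pr[\max_t\|M_t\|>u]\le\Pr[V>u^2]+u^{-2}\,\mathbb E\min\{V,u^2\}.$$
Integrating over $u>0$ gives $\mathbb E\max_t\|M_t\|\le3\,\mathbb E\sqrt V$.

With $\xi(x)=\nabla f(x,\Xi_{t+1})-\nabla F(x)$, the error satisfies
$$e_{t+1}=\beta e_t+\big(\xi(x_{t+1})-\xi(x_t)\big)+\xi(x_t)/n.$$
The added term has conditional mean zero and conditional second moment at most $(b_t+\nu_t/n)^2$. All expectations are finite, since $h_t\le2^th_1$ by (10).

Let window $j\in[T/n]$ start at $t_j=(j-1)n+1$. Define $\bar c_j$ and $\hat e_j$ as in Lemma 4.1. Running one extra step for the analysis, put
$$Q_j=\mathbb E[\bar c_j+\hat e_j],\qquad X_j=\max_{t_j\le t\le t_{j+1}}\|e_t-\beta^{t-t_j}e_{t_j}\|.$$
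Apply the martingale bound to $\beta^{t_j-t}e_t-e_{t_j}$. Since $\beta^{-n}\le4$ and $S/\sqrt n\le10^{-4}$, Lemma 4.1 gives
$$\mathbb EX_j\le3\cdot4\cdot5\cdot10^{-4}Q_j,\qquad\mathbb E\|e_1\|\le\nu_1/\sqrt n\le3\cdot10^{-4}Q_1.$$

We also have $\|e_{t_{j+1}}\|\le\|e_{t_j}\|/2+X_j$ and $\hat e_j\le\|e_{t_j}\|+X_j$. Thus
$$\sum_j\mathbb E\hat e_j\le2\,\mathbb E\|e_1\|+3\sum_j\mathbb EX_j\le0.0186\sum_jQ_j.$$
Rearranging gives $\sum_j\mathbb E\hat e_j\le0.019\sum_j\mathbb E\bar c_j$. Multiplying by $n$ finishes the proof. ∎

### C.3 Proof of Lemma 4.3

**A cutoff.** Put $\lambda=\tau/(2\kappa\ell(\tau))$. By (a), $\tau\lambda\le\Delta/4$, and the sets $\{\|\nabla U\|\le\tau/2\}$ and $\{\|\nabla U\|\ge\tau\}$ are at distance at least $\lambda$.

Take a Lipschitz function $\chi_0$ with values in $[0,1]$, equal to $1$ within $\lambda/3$ of the first set and to $0$ within $\lambda/3$ of the second. By Lasry and Lions (1986), the function
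$$x\mapsto\sup_y\inf_z\Big\{\chi_0(z)+\frac{\|y-z\|^2}{2t}-\frac{\|x-y\|^2}t\Big\}$$
has a $(2/t)$-Lipschitz gradient in every dimension. It takes values in $[0,1]$. It also equals $\chi_0(x)$ if $\chi_0$ is identically $0$ or $1$ within $\sqrt{2t}$ of $x$.

Take $t=\lambda^2/100$ and mollify at radius $\lambda/10$. We obtain a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the first set and $0$ on the second, with $\|\nabla^2\chi\|\le200/\lambda^2$. Its range then implies $\|\nabla\chi\|\le20/\lambda$.

**Removing critical points.** For a new coordinate $v$, define
$$q(x,v)=v-\big(1-\chi(x)/80\big)\lambda\sin(v/\lambda),\qquad Q=U-\tau q.$$
Then
$$|q-v|\le\lambda,\qquad\|\nabla_xq\|\le\tfrac14,\qquad\chi/80\le\partial_vq\le2,\qquad\|\nabla^2q\|=O(1/\lambda).$$
Where $\|\nabla U\|\ge\tau/2$, we have $\|\nabla_xQ\|\ge h/4$. Elsewhere $|\partial_vQ|\ge\tau/80$. Hence
$$h/80\le\|\nabla Q\|\le4h,\qquad\|\nabla^2Q\|=O(\kappa\ell(h)).$$

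**Bounding the gap.** Fix a smooth nondecreasing $\vartheta$ with bounded first and second derivatives, such that $\vartheta=0$ on $(-\infty,1/2]$ and $\vartheta(s)\ge10s-6$. Let
$$\Psi(y)=\int_0^y\exp(-\vartheta(-s/\Delta))\,ds.$$
Then $\Psi\ge-\Delta$. Its derivative is positive, nondecreasing, and equal to $1$ on $[-\Delta/2,\infty)$. Also $|\Psi''|=O(\Psi'/\Delta)$ and $|\Psi'''|=O(\Psi'/\Delta^2)$. Set
$$A(v)=\Psi'(-\Delta/2-\tau v),\qquad f((x,v),\Xi)=\Psi(Q(x,v))+A(v)\Phi(x,\Xi).$$

**Checking the assumptions.** We have $F=\Psi(Q)$ and $F(x_1,0)=0$, so Assumptions 1 and 2 hold. Write $\Psi'$ for $\Psi'(Q)\in(0,1]$. Since $\|\nabla F\|\ge\Psi'h/80$,
$$\ell(\|\nabla F\|)\ge\Psi'\ell(h)/80,\qquad\sigma_0+\sigma_1\|\nabla F\|\ge\Psi'(\sigma_0+\sigma_1\tau)/80.$$
By (a), $\|\nabla^2F\|=O(\kappa\Psi'\ell(h))$.

Where $U\ge-\Delta/4$, we have $Q\ge-\Delta/2-\tau v$, and so $A\le\Psi'$. Elsewhere $\Phi$ vanishes by (c). Since $|A'|=O(A\tau/\Delta)$ and $|A''|=O(A\tau^2/\Delta^2)$, condition (b) gives
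$$\|\nabla(A\Phi)\|=O\big(\kappa\Psi'(\sigma_0+\sigma_1\tau)\big),\qquad\|\nabla^2(A\Phi)\|=O(\kappa\Psi'\ell(h)).$$
For small $\kappa$, these bounds prove 4A and, by Lemma 2.2(ii), 3A.

Finally, suppose $v=0$, $\|\nabla U\|\ge\tau$ and $U\ge-\Delta/4$. Then $q=0$, $\nabla q=0$, $\Psi'=A=1$ and $A'=0$. This gives the gradient identity. ∎

### C.4 Proof of Lemma 4.4

**Setup for this proof and the next.** Take $\tau=\epsilon$. By (6), $1\le K\le C_2S^2/C_4$, so $S>1$. Together with (4), this shows that the minimum in condition (b) equals $S\epsilon$.

Let $\Xi$ be uniform on the signed coordinate vectors of $\mathbb R^d$, with $d=10N^2$. With probability at least $0.9$, the $N$ samples use distinct coordinates. We work on this event, where the arguments are deterministic.

Write $\gamma_t=\gamma(\|m_t\|)$. We repeatedly use that $\gamma(u)$ is nonincreasing and $u^2\gamma(u)$ is nondecreasing.

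**The instance.** Work on $\mathbb R\times\mathbb R^d$, with $\Xi$ in the second factor. Let $x_1=(R/8,0)$, $\varsigma=\kappa S\epsilon/2$, and
$$U(x)=2\epsilon\Big(\sqrt{w^2+\|x\|^2}-\sqrt{w^2+\|x_1\|^2}\Big),\qquad\Phi(x,\Xi)=\varsigma R\sin\frac{\langle\Xi,x\rangle}R.$$
Condition (a) follows from (9), and (b) from (4). Condition (c) holds because $U\ge-\Delta/4$ everywhere. If $\|x\|\ge w$, then $\|\nabla U(x)\|\ge\sqrt2\epsilon$. It therefore suffices to show that $\|x_t\|\ge w$ for all $t$.

Write $\nabla U(x_t)=\lambda_tx_t$, where $0<\lambda_t\le2\epsilon/w$ and $\lambda_t\|x_t\|\le2\epsilon$. Each coordinate in the second factor stays zero until it is sampled. Hence $e_t-\beta e_{t-1}$ is $a\varsigma$ times the average of $K$ new signed coordinate vectors, and
$$\|e_t\|^2=\beta^2\|e_{t-1}\|^2+a^2\varsigma^2/K.$$
This sequence is monotone. Put $t_0=\lceil1/a\rceil+1$ and $b=\frac\varsigma4\sqrt{a/K}$. Then $\|e_t\|\ge2b$ for $t\ge t_0$.

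We have $\eta(2\epsilon)\le C_1\eta(E)$ and $\Lambda\le C_3D$. Together with (6), these give
$$t_0\,\eta(2\epsilon)=O_3(D),\qquad K/a=O_3(S^2)/C_4.\tag{11}$$
In particular, $b\ge2\epsilon$.

**The initial phase.** We claim that $\|m_t\|\ge\epsilon$ for all $t$. This is clear when $\|e_t\|\ge4\epsilon$. The remaining times form an initial segment of length less than $t_0$.

On that segment, suppose $\|x_t-x_1\|\le R/32$. The first coordinate of $m_t$ has no noise and is then at least $\epsilon$. Also $\|m_t\|\le6\epsilon$, so the step has length at most $6\epsilon\gamma(\epsilon)\le12\eta(2\epsilon)$. By (5) and (11), $t_0$ such steps have total length at most $R/32$. The claim follows by induction.

Consequently $2\epsilon\gamma_t\le4\eta(2\epsilon)$, and $\gamma_t\lambda_t\le1/2$ by (6). The first coordinate of $x_t$ falls by at most $2\epsilon\gamma_t$ per step. By (11), it is at least $R/16$ up to time $2t_0$.

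**The later phase.** Put $J_t=-\langle x_t,e_t\rangle$, so $J_1=0$. New samples are orthogonal to the current iterate, and hence
$$J_{t+1}=\beta\big((1-\gamma_t\lambda_t)J_t+\gamma_t\|e_t\|^2\big)=\beta\big(J_t+\gamma_t\langle m_t,e_t\rangle\big).$$
The first expression shows that $J_t\ge0$. This in turn gives $\|x_{t+1}\|\ge\|x_t\|/2$.

Let $q=b^2\gamma(b)$. For $t\ge t_0$, we have $\|m_t\|\ge b$, so $\gamma_t\|m_t\|^2\ge q$. Also $\|e_t\|\ge\|\nabla U(x_t)\|$, so $2\langle m_t,e_t\rangle\ge\|m_t\|^2$. Thus $J_{t+1}\ge\beta(J_t+q/2)$, which gives $J_t\ge\beta q/(4a)$ for $t\ge2t_0$. For these $t$,
$$\|x_{t+1}\|^2-\|x_t\|^2=\gamma_t\big(2J_t+\gamma_t\|m_t\|^2-2\lambda_t\|x_t\|^2\big)\ge\gamma_t\Big(\frac q{2a}-4\epsilon\|x_t\|\Big).$$

If $q\ge16a\epsilon w$, the norm cannot decrease while it is at most $2w$. It never more than halves in one step, so it stays at least $w$.

If $q<16a\epsilon w$, then after $t_0$ the first coordinate falls by at most
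$$2\epsilon\gamma(b)=2\epsilon q/b^2=O(wK/S^2)$$
per step. By (5), the total fall is $O(wN/S^2)\le R/32$. Thus $\|x_t\|\ge R/32\ge w$. ∎

### C.5 Proof of Lemma 4.5

Keep the setup of Section C.4, and put
$$W=\frac{wG}E=C_1C_2D,\qquad P=2000\Lambda,\qquad\rho=\frac\Lambda{2000},\qquad s=\frac{\eta(G)}w.$$
By (6), $s\le1/100$. Since $\eta(G)\ge\eta(E)E/G$,
$$a\le a/s\le W/\Lambda\le C_1C_2/C_3.\tag{12}$$
The choice of $C_3$ makes these ratios, and $w/\Lambda$, as small as needed below.

**The instance.** The variables are $z\in\mathbb R$ and blocks $y^0,\dots,y^T\in\mathbb R^d$. Start at $z=-w$ with all blocks zero.

The slope in $z$ has a cliff at each multiple of $P$:
$$g(z)=2\epsilon+\sum_{j\in\mathbb Z}\frac G{1+(z-jP)^2/w^2},\qquad\phi(z)=-\int_{-w}^zg.$$
We have $2\epsilon\le g\le2G$ and $|g'|\le g/w$. Within distance $w$ of $P\mathbb Z$, we have $g\ge G/2$. At distance at least $W$, we have $g\le E$. The drop of $\phi$ over one period is $2\epsilon P+\pi EW$.

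Each block carries a crater. Take a smooth $\psi$ with $0\le\psi'\le E/4$ and $|\psi''|\le E/w$, such that:

- $\psi=0$ on $[0,w/2]$;
- $\psi'=E/4$ on $[w,\rho-w]$;
- $\psi$ equals a constant $H$ on $[\rho,\infty)$.

By the choice of $C_1$ and (12),
$$H\ge10^{-4}E\Lambda\ge2\epsilon P+\pi EW,\qquad\psi(u)\ge\min\{H,\ E(u-2w)/4\}.\tag{13}$$
So leaving one crater regains the drop of a whole period.

Let $\omega_0,\dots,\omega_T$ be a smooth partition of unity in $z$ that passes from $\omega_j=1$ to $\omega_{j+1}=1$ on the *transition interval* $jP+[P/4,P/2]$. Choose it with first derivatives $O(1/P)$ and second derivatives $O(1/P^2)$.

Let $\theta_*=3E\sqrt{k/s}$. Take a smooth unimodal $\theta\ge0$ supported in $[-w/2,w/2]$, with maximum $\theta_*$ attained on $[-w/8,w/8]$. Choose it with $|\theta'|\le3\theta_*/w$ and $|\theta''|=O(\theta_*/w^2)$. Define
$$U=\phi(z)+\sum_{j=0}^T\omega_j(z)\big(jH+\psi(\|y^j\|)\big),\qquad\Phi=\sum_{j=0}^T\theta(z-jP)\,w\sin\frac{\langle\Xi,y^j\rangle}w.$$

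**Conditions (a)–(c).** Outside the transition intervals, $g\le h\le3G$ and $\|\nabla^2U\|=O((g+E)/w)$. Inside them, $h=O(E)$ and $\|\nabla^2U\|=O(E/w)$. Since $E\le C_1h$, (9) gives (a).

The rule has order $p$, so $\eta(2\epsilon)/\eta(G)\le(G/2\epsilon)^{p-1}\le C_1^2r^{p-1}$. With $k\le K$ and (6), this yields
$$\theta_*^2=\frac{9E^2kw}{\eta(G)}=\frac{O_2(\epsilon^2S^2r^{p-2})}{C_4}.$$
By (8), a large $C_4$ makes $\theta_*$ an arbitrarily small multiple of both $\epsilon S$ and $w\ell(r\epsilon)$. On the support of $\Phi$, we have $h\ge G/2\ge r\epsilon$ and
$$|\Phi|\le\theta_*w,\qquad\|\nabla\Phi\|=O(\theta_*),\qquad\|\nabla^2\Phi\|=O(\theta_*/w).$$
Since $w\le R$, this proves (b). On the same support, (13) gives $U\ge-O(EW)$, which is at least $-\Delta/4$ by (5). This proves (c).

**The error recursion.** The gradient of $U$ in block $j$ is parallel to $y^j$, so unsampled coordinates remain zero. At the points where a new sample is evaluated, $\nabla\Phi$ therefore has no $z$-component and equals $\theta(z-jP)\Xi$ in block $j$. Writing $\theta_t=\theta(z_t-jP)$, we get
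$$e_t^j=\beta e_{t-1}^j+\beta(\theta_t-\theta_{t-1})\bar\Xi_t^{(k)}+a\theta_t\bar\Xi_t^{(K)}.\tag{14}$$
The two sample averages have norms $k^{-1/2}$ and $K^{-1/2}$. Averages from different times are orthogonal.

Write $g_t=g(z_t)$. Whenever $\partial_zU(x_t)=-g_t$, we have $\|m_t\|\ge g_t$. Then (6) gives
$$0<z_{t+1}-z_t=\gamma_tg_t\le\eta(g_t)\le w/100.\tag{15}$$

We prove by induction on $j$, for as long as the run lasts, the following statement. At the last time $t_0$ with $z_{t_0}\le jP-w/2$, we have $\|e_{t_0}\|\le E$, and $y^i=e^i=0$ for all $i\ge j$. This holds for $j=0$ and any $B$, because no noise has yet been met. Fix $j$ and write $\zeta_t=z_t-jP$.

**Step 1: the cliff creates an error.** Let $t_1$ be the first time with $\zeta_{t_1}\ge w/2$. During the crossing, as long as $\|e_t\|\le12E$, we have $G/2\le g_t\le\|m_t\|\le4G$. Each step then advances $z$ by between $sw/32$ and $2sw$. By (15), the crossing has length at most $1.02w$, so it takes at most $33/s$ steps.

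Each increment of $\theta_t$ has size at most $6s\theta_*$. Their sizes sum to exactly $2\theta_*$, because some iterate lands on the plateau of $\theta$. Hence
$$\frac4{33}s\theta_*^2\le\sum_t(\theta_t-\theta_{t-1})^2\le12s\theta_*^2.$$
The upper bound also holds for every initial part of the crossing.

By (12), the last terms in (14) contribute a vector of norm at most $a\theta_*\sqrt{33/(sk)}\le E/100$. The factors of $\beta$ accumulated in the crossing are at least $0.99$. Since $\theta_*\sqrt{s/k}=3E$, orthogonality gives
$$\|e_t^j\|\le11E\quad(t_0\le t\le t_1),\qquad\|e_{t_1}^j\|\ge E.$$
Errors in older blocks only decay. Thus $\|e_t\|\le12E$ is maintained at every step, as assumed. Each step moves $y^j$ by at most $12E\gamma_t\le\gamma_tg_t$, so $\|y_{t_1}^j\|\le2w$.

**Step 2: the error lifts the iterate out of the crater.** Until the next cliff, $e_t=\beta^{t-t_1}e_{t_1}$. Let $v=-e_{t_1}^j/\|e_{t_1}^j\|$. For $0\le t-t_1\le1/(2a)$, we have $\|e_t^j\|\ge E/2$. Therefore
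$$\|m_t\|\ge E/4,\qquad\langle y_{t+1}^j-y_t^j,v\rangle\ge\gamma_tE/4.\tag{16}$$
Once $\zeta_t\ge W$, each of these steps advances $z$ by at most $16\eta(E)=16a\Lambda$. Hence $\zeta_t\le10\Lambda<P/4$ throughout this phase, and the transition interval is not reached.

Few of these steps have $\zeta_t<W$. Indeed, $\|m_t\|\le g_t+13E=O_1(g_t)$, and (16) gives $\gamma_t\|m_t\|^2\ge E\eta(E)/16$. By (15) and $|g'|\le g/w$, each step lowers $\phi$ by at least
$$\gamma_tg_t^2/2\ge aE\Lambda/O_1(1).$$
The total drop over $\zeta\in[0,W+w]$ is $O(EW)$. By (12), at most $1/(10a)$ steps have $\zeta_t<W$.

At least $0.4/a$ steps remain. In each of them $\|m_t\|\le14E$, so the gain in (16) is at least $a\Lambda/784$. At the end of the phase,
$$\langle y^j,v\rangle\ge\Lambda/1960-2w\ge\rho.$$
From then on, $y^j$ moves only in direction $v$, and so it stays outside the crater. In the transition interval we have $\psi(\|y^j\|)=H$ and $y^{j+1}=0$. The two expressions being interpolated both equal $(j+1)H$ and have zero gradient. Thus $\partial_zU=-g$ there, and $y^{j+1}$ remains zero.

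**Step 3: the error decays before the next cliff.** After Step 2 and up to time $t_1+3/a$, we have $\|m_t\|\ge\|e_t^j\|\ge E/25$. Each step then advances $z$ by at most $625a\Lambda$. At time $t_1+\lceil3/a\rceil$, therefore,
$$\zeta_t\le1885\Lambda<P-W,\qquad\|e_t\|\le12\exp(-3)E\le E.$$
The error continues to decay until the next cliff. This completes the induction.

**The trap conditions.** We have shown that $\partial_zU(x_t)=-g_t$ at every iterate, so $\|\nabla U(x_t)\|\ge2\epsilon$. It remains to bound the height. During period $j$, the first part of (13) gives
$$U(x_t)\ge\psi(\|y_t^j\|)-2\epsilon\zeta_t-O(EW).$$
There are three cases.

- If $\zeta_t\le W$, the right side is at least $-O(EW)$.
- In the rest of Step 2, $g_t\le E$. By (16), $\langle y^j,v\rangle$ advances at least a quarter as fast as $z$, so $\|y_t^j\|\ge\zeta_t/4-O(W)$. Then (13) gives $\psi(\|y_t^j\|)\ge2\epsilon\zeta_t-O(EW)$.
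- After Step 2, $\psi(\|y_t^j\|)=H\ge2\epsilon\zeta_t$.

In every case $U(x_t)\ge-O(EW)\ge-\Delta/4$, by (5). Hence $(U,\Phi,\epsilon)$ is a trap. ∎
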